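# Variance Reduction with Sparse Updates: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the number of samples needed to find an $\epsilon$-stationary point from order $\epsilon^{-4}$ to order $\epsilon^{-3}$, but it evaluates samples a second time. Elibol, Lei and Jordan (2020) proposed making this extra work sparse. We determine how much of it is necessary. Let $Q$ count full gradients of fresh samples, and let $C$ be the cost of all other queries. A query involving $k$ of the $d$ coordinates costs $k/d$, whether these coordinates are read, selected as the exact top $k$, or changed in the parameter vector. Over the whole range between SpiderBoost and SGD, the optimal trade-off is
$$Q\cdot C=\Theta\big(\sigma^2L^2\Delta_f^2/\epsilon^6\big).$$
We deduce that streaming methods which change $k$ parameters per step need $\Theta\big(\sqrt{d/k}\,\sigma L\Delta_f/\epsilon^3+(d/k)L\Delta_f/\epsilon^2\big)$ steps, however they choose those parameters. The bounds lose no logarithmic factors. They hold for arbitrary randomized methods, under individual smoothness, and already in polylogarithmic dimension.

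## 1 Introduction

Stochastic gradient methods look for a point with $\|\nabla f(x)\|\le\epsilon$ for the objective
$$f(x)=\mathbb E\,f(x;\xi),\qquad x\in\mathbb R^d .$$
Write $L$ for the smoothness constant, $\sigma^2$ for a bound on the second moment of the gradients, and $\Delta_f$ for the initial gap. Batch SGD evaluates each sample once and uses $O(\sigma^2L\Delta_f/\epsilon^4)$ samples (Ghadimi & Lan, 2013). SPIDER (Fang et al., 2018) and SpiderBoost (Wang et al., 2019), which build on the estimator of Nguyen et al. (2017), use only $O(\sigma L\Delta_f/\epsilon^3)$ for small $\epsilon$. In exchange, they compute gradient differences of one sample at two points.

Sparse SpiderBoost (Elibol et al., 2020) computes only $k$ coordinates of each difference, at a price of $k/d$ per gradient. A memory vector guesses which coordinates matter. Its worst-case cost matches that of SpiderBoost, and it gains a factor $\sqrt{k/d}$ when the guess is good. This leaves two questions. How little work on differences suffices to beat SGD by a given factor? And since Sparse SpiderBoost still moves all $d$ parameters at every step, what does it cost to make the parameter updates sparse?

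The closest lower bounds do not answer these questions. Arjevani et al. (2023) prove the rate $\epsilon^{-4}$ under bounded variance and the rate $\epsilon^{-3}$ under mean-squared smoothness. Peng et al. (2026) prove the optimal finite-sum bound under individual smoothness. The noiseless rate $\epsilon^{-2}$ is now known to be optimal in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). These bounds count whole gradients and do not separate first evaluations from repeated ones. Among results on sparsity, Huang et al. (2022) let the adversary choose the compressor, and Stich et al. (2017) give a hard example for one algorithm, steepest coordinate descent.

We prove a lower bound that prices the two kinds of work separately, and we match it with an algorithm. SGD and SpiderBoost turn out to be the two ends of one optimal curve. The contribution of this paper is that curve and the resulting tight bounds for sparse updates.

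The lower bound faces three obstacles:

1. Additive noise hides information from a first evaluation, but it cancels in every difference.
2. Changing one coordinate can change the whole gradient, so one exact difference may disclose an entire hidden direction.
3. If the information is scattered over coordinates, something must force the method to collect most of it.

For the first, we use two layers of noise: large additive noise, and weakly biased signs that survive differencing. For the second, we attach each sign to a single pair of coordinates. For the third, we add a deterministic binary counter that advances only when the method exhibits the next hidden sign vector.

Several ingredients come from earlier work. Peng et al. (2026) use weakly biased signs. Hiding random directions behind a truncated oracle follows Woodworth & Srebro (2016) and Carmon et al. (2020). Hiding a long descent path in few dimensions goes back to Vavasis (1993) and Bubeck & Mikulincer (2020). The change of measure is the usual one from bandit lower bounds (Kaufmann et al., 2016).

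Section 2 defines the queries and the algorithm. Section 3 states the bounds, and Section 4 gives the hard instance. The proofs are in Appendix A.

## 2 Stochastic Variance Reduction with Sparse Updates

A method sees an i.i.d. sequence of samples only through queries. It may be adaptive and randomized, with unlimited memory and computation.

A **dense query** returns $\nabla f(x;\xi)$ for a chosen point $x$ and a sample that has not been used before.

A **sparse query** may use any sample, old or new. It has a size $k\in\{1,\dots,d\}$, chosen by the method, and costs $k/d$. There are three types.

- A *read* returns $k$ prescribed entries of $\nabla f(x;\xi)$.
- A *move* returns the entire vector $\nabla f(x;\xi)-\nabla f(x';\xi)$, where $x$ and $x'$ differ in at most $k$ coordinates.
- A *top-$k$ query* returns the positions and values of the $k$ entries of largest magnitude in $\nabla f(x;\xi)-\nabla f(x';\xi)-w$. Here $x,x',w$ are arbitrary, and ties go to the smaller index.

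Let $Q$ be the expected number of dense queries and $C$ the expected total cost of sparse queries, each in the worst case over instances. Every method based on stochastic gradients fits this model, since a repeated full gradient is a read of size $d$. For Sparse SpiderBoost, $Q$ is the cost of the large batches and $C$ is the cost of the inner loops.

Our matching algorithm sparsifies the step instead of the gradient difference. Below, $\nu_S$ denotes $\nu$ with the entries outside $S$ set to zero.

> **Algorithm 1: SpiderBoost with sparse updates**
>
> **Input:** learning rate $\eta$, inner loop size $m$, number of iterations $I$, batch sizes $B$ and $b$, sparsity $k$.
>
> For $t=0,\dots,I-1$:
> 1. If $m$ divides $t$, let $\nu_t$ be the average of $B$ dense queries at $x_t$.
> 2. Otherwise draw $b$ fresh samples and set $\nu_t=\nu_{t-1}+\frac1b\sum_{i=1}^b\big(\nabla f(x_t;\xi_i)-\nabla f(x_{t-1};\xi_i)\big)$.
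> 3. Draw a uniform $k$-subset $S$ of the coordinates and set $x_{t+1}=x_t-\eta(\nu_t)_S$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{I-1}$.

Step 2 consists of $b$ moves of size $k$. Combining block coordinate steps with recursive estimators is not new (see, e.g., Cai et al., 2023). The algorithm serves here to show that the lower bounds are attained.

### 2.1 Sparse parameter updates

A *$(k,H)$-method* keeps a parameter vector and a buffer of at most $H$ samples. In each step it changes at most $k$ parameters, may replace a buffered sample by a fresh one, and receives the full gradient of one buffered sample at the current parameters. Discarded samples cannot be reused. The rule for choosing parameters is unrestricted, so greedy coordinate descent and top-$k$ SGD with memory (Stich et al., 2018) are included.

Sparse SpiderBoost changes its direction sparsely while its iterates move densely. To cover such methods, we also count *turns*. The number of turns of a sequence of points is the number of sign changes among the nonzero increments of a coordinate, summed over coordinates. It is at most the number of coordinate changes. If $x_{t+1}=x_t-\eta_t\nu_t$ with $\eta_t>0$, it is also at most the number of changes to entries of $\nu_t$.

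## 3 Theoretical Complexity Analysis

### 3.1 Notation and assumptions

Methods start at $x_0=0$, and $a\wedge b$ denotes $\min(a,b)$. We use the assumptions of Elibol et al. (2020) in the online setting.

**A1.** Every $f(\cdot\,;\xi)$ has an $L$-Lipschitz gradient.

**A2.** $\sup_x\mathbb E\|\nabla f(x;\xi)\|^2\le\sigma^2$ and $f(0)-\inf f\le\Delta_f$.

A method is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$ on every such instance. Put
$$T=L\Delta_f/\epsilon^2,\qquad V=\sigma^2/\epsilon^2 .$$
SGD uses $O(VT)$ samples, and SpiderBoost uses $O(V+\sqrt V\,T)$. Throughout we assume, for a sufficiently large absolute constant $K_0$, that
$$T\ge K_0,\qquad V\ge K_0\log^6T,\qquad d\ge K_0\log^2(dTV).\tag{1}$$
The constant $c\in(0,1]$ and all constants hidden in asymptotic notation are absolute.

### 3.2 Worst-case trade-off

**Theorem 1.** *Every $\epsilon$-accurate method satisfies*
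$$\frac{\lambda Q}{V}+\frac{C}{\lambda}\ \ge\ cT\qquad\text{for all }1\le\lambda\le\sqrt V\wedge T .$$

**Theorem 2.** *For any integers $1\le k\le d$ and $b\ge1$, set*
$$\eta=\frac1{2L},\qquad B=\lceil2V\rceil,\qquad m=\lceil bd/k\rceil,\qquad I=\lceil 8Td/k\rceil .$$
*Then Algorithm 1 is $\epsilon$-accurate, with $Q=O(V+VT/b)$ and $C=O(bT)$.*

**Corollary 1.** *Suppose $T\ge\sqrt V$. For every budget $0\le Q\le cVT/2$ of dense queries, the optimal sparse cost of an $\epsilon$-accurate method is*
$$C=\Theta\left(\frac{VT^2}{Q+\sqrt V\,T}\right).$$

Once $Q$ exceeds a sufficiently large multiple of $VT$, SGD achieves $C=0$. So the corollary determines the whole trade-off up to constants. Between SGD and SpiderBoost, saving a factor $\lambda$ in dense queries requires sparse queries on $\Theta(\lambda dT)$ coordinates.

Taking $\lambda=\sqrt V\le T$ in Theorem 1 gives $Q+C=\Omega(\sigma L\Delta_f/\epsilon^3)$. The online worst-case bound of Elibol et al. (2020) is therefore optimal in their own cost model. It remains optimal when the method is given the exact top $k$ entries of each sample's gradient difference in place of the memory vector's guess.

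### 3.3 The cost of sparse updates

**Theorem 3.** *Consider a method that makes at most $e^{\sqrt d}$ queries to the exact gradient $\nabla f$ and is $\epsilon$-accurate on all noiseless instances. On some such instance, its query points make at least $cdT$ turns in expectation.*

Thus Sparse SpiderBoost must change $\Omega(dT)$ entries of its estimator under any sparsity operator, even one that sees the exact gradients at all iterates so far.

**Corollary 2.** *Suppose $T\ge\sqrt V$. The smallest number of steps with which a $(k,H)$-method can be $\epsilon$-accurate is*
$$\Theta\left(\sqrt{\max\Big\{1,\frac d{Hk}\Big\}}\;\frac{\sigma L\Delta_f}{\epsilon^3}+\frac dk\,\frac{L\Delta_f}{\epsilon^2}\right).$$

Uniformly random coordinates attain this bound, so greedy selection gains at most a constant factor in the worst case.

If $H=1$ and each step is charged $k/d$, the optimal cost is $\Theta\big(\sqrt{k/d}\,\sigma L\Delta_f/\epsilon^3+L\Delta_f/\epsilon^2\big)$. The first term is the data-adaptive rate of Elibol et al. (2020), here obtained with no sparsity assumption. The accounting differs, however: this charge counts parameter changes, and Algorithm 1 still computes full gradients.

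## 4 The Hard Instance

Fix an integer $h\ge5$, a scale $\lambda\ge8$ and a noise level $\varsigma>0$. Let
$$N=2^h-1,\qquad D=\lfloor d/3\rfloor,\qquad p=\lfloor D/h\rfloor .$$
Write
$$x=\big(z_0,\dots,z_{h-1},\ s/\sqrt D,\ y/\sqrt D\big),\qquad z_r\in\mathbb R^p,\quad s,y\in\mathbb R^D,$$
and ignore any remaining coordinates. For $t=1,\dots,N$, draw independently and uniformly a *key* $v_t\in\{\pm p^{-1/2}\}^p$ and a *password* $u_t\in\{\pm1\}^D$.

The registers $z_r$ store a counter. When it shows $t$, each $s_j$ is pulled toward $\lambda t$, and there $y_j$ is pulled toward the sign $u_{tj}$. Once most signs are correct, the key $v_t$ becomes visible and the counter can advance.

**Scalar functions.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $R_r=4\lambda2^r/(r+1)^2\ge\lambda$, and define the following.

- $\phi$ is even, with $\phi(0)=0$ and $\phi'(a)=\chi(a-1)$ for $a\ge0$.
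- $\psi$ is odd, with $\psi'(a)=1-\chi(|a|-1)$. Thus $|\psi|\le2$.
- $\omega(a)=\chi(2-4|a|)$. It equals $1$ for $|a|\le\frac14$ and $0$ for $|a|\ge\frac12$. Put $\kappa=2\|\omega'\|_\infty+1$.
- $G(a)=4\int_{-\infty}^a\chi(q+3)\chi(2-q)\,dq$. Thus $0\le G\le20$, and $G'=4$ on $[-2,1]$.
- $A_r(a)=4\int_{-\infty}^a\chi(q)\chi(R_r+1-q)\,dq$. Thus $0\le A_r\le5R_r$, $A_r=0$ on $(-\infty,0]$, and $A_r'=4$ on $[1,R_r]$.

**The counter.** Take the complete binary tree with leaves $1,\dots,N+1$. Its internal nodes are indexed by $t=1,\dots,N$. Node $t$ has level $r=r(t)$, where $2^r$ is the largest power of two dividing $t$. It splits the interval of leaves $J=(t-2^r,t+2^r]$ into $J^-=(t-2^r,t]$ and $J^+=(t,t+2^r]$.

With $|z|_*=\sqrt{1+\|z\|^2}$, set
$$q_t=\langle v_t,z_r\rangle-\tfrac12|z_r|_*,\qquad \beta_t=\chi\Big(\frac{3q_t}{R_r}-1\Big),\qquad \gamma_t=\chi\Big(\frac{20}D\sum_j\chi(u_{tj}y_j)-18\Big).$$
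Let $P_t=(\kappa+60)\sum_{i<t}R_{r(i)}$. Define functions at the leaves, and then at the nodes, by
$$U_{\{t\}}=-P_t+\frac\kappa D\sum_j\phi(s_j-\lambda t)-\gamma_tG(q_t),$$
$$U_J=(1-\beta_t)U_{J^-}+\beta_tU_{J^+}-A_r(q_t).\tag{2}$$
The term $\gamma_tG(q_t)$ is omitted at leaf $N+1$. The deterministic part of the instance is
$$\Psi(x)=\sum_r|z_r|_*+\frac1D\sum_j\phi(y_j)+U_{\{1,\dots,N+1\}} .$$

**The samples.** A sample $\xi$ consists of independent signs $\alpha_{tj}\in\{\pm1\}$ with mean $u_{tj}/\lambda$, and independent Laplace variables $\zeta_j,\zeta_j'$ with density proportional to $e^{-|a|/\varsigma}$. Set
$$F(x;\xi)=\Psi(x)+\frac1D\sum_{j=1}^D\Big[\zeta_js_j+\zeta'_jy_j-\lambda^2\sum_{t=1}^N\alpha_{tj}\,\omega\Big(\frac{s_j}\lambda-t\Big)\psi\Big(\frac{y_j}\lambda\Big)\Big],\tag{3}$$
and $F(x)=\mathbb E_\xi F(x;\xi)$. At any point, the derivatives of the $j$-th bracket involve at most one sign $\alpha_{tj}$. We call it the *active* sign of pair $j$.

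## 5 Conclusion

In the worst case, variance reduction exchanges first evaluations for further coordinate work while their product stays fixed. Reading coordinates, selecting the largest ones and changing them all obey the same lower bound, and random sparse updates attain it.

The results have three limits. They concern the online term $\sigma/\epsilon^3$ and not the finite-sum term $\sqrt n/\epsilon^2$. The top-$k$ query in Theorem 1 acts on one sample and not on a batch average. Finally, these are worst-case bounds, so they are consistent with gains on problems whose gradients have exploitable structure.

## A Technical Proofs

### A.1 Preparatory results

Write $\bar\partial_{s_j}=D\,\partial/\partial s_j$ and $\bar\partial_{y_j}=D\,\partial/\partial y_j$. By the scaling of the coordinates,
$$\|\nabla F\|^2=\sum_r\|\nabla_{z_r}F\|^2+\frac1D\sum_j\big[(\bar\partial_{s_j}F)^2+(\bar\partial_{y_j}F)^2\big].\tag{4}$$
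For the same reason, a function $\frac1D\sum_jg_j(s_j,y_j)$ inherits any uniform bound on the gradients or Hessians of the $g_j$.

**Lemma 1.** *At every node, $U_{J^-}\ge U_{J^+}$ everywhere. Moreover, there is an absolute constant $K\ge1$ such that each $F(\cdot\,;\xi)$ has a $K$-Lipschitz gradient, and*
$$F(0)-\inf F\le K\lambda N,\qquad \sup_x\mathbb E\|\nabla F(x;\xi)\|^2\le K(h^6+\lambda^2+\varsigma^2).$$

*Proof.* Since $r+1\le(i+1)(r-i+1)$ for $0\le i\le r$,
$$\sum_{r'<r}R_{r'}\le R_r\sum_{i\ge1}2^{-i}(i+1)^2=11R_r .$$
Consider node $t$ at level $r$. By (2), each of $U_{J^\pm}$ is a convex combination of its leaf functions, minus a quantity in $[0,55R_r]$. Since $\phi$ is $1$-Lipschitz, leaves $i\le t<i'$ satisfy
$$U_{\{i\}}-U_{\{i'\}}\ge P_{i'}-P_i-\kappa\lambda(i'-i)-20\ge60R_r-20 .$$
Hence $U_{J^-}-U_{J^+}\ge5R_r-20\ge0$.

The sum of $R_{r(i)}$ over the nodes of this subtree is $\sum_{r'\le r}2^{r-r'}R_{r'}\le7\lambda2^r$. The same decomposition therefore gives $U_{J^-}-U_{J^+}=O(\lambda2^r)$ and $\inf F\ge-O(\lambda N)$. At $x=0$ all $\beta_t$ vanish, so $F(0)\le h+\kappa\lambda$. This proves the gap bound.

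Next, $\|\nabla q_t\|\le\frac32$ and $\|\nabla^2q_t\|\le1/(2|z_r|_*)$. Wherever a derivative of $\beta_t$ is nonzero, $|z_r|_*\ge2q_t\ge\frac23R_r$. Thus
$$\|\nabla\beta_t\|=O(R_r^{-1}),\qquad\|\nabla^2\beta_t\|=O(R_r^{-2}).$$
The leaf functions and the terms $A_r(q_t)$ have gradients and Hessians of norm $O(1)$.

Differentiating (2) shows that level $r$ increases the gradient bound by $O(\lambda2^r/R_r+1)=O((r+1)^2)$. So $\|\nabla U_J\|=O((r+1)^3)$. Differentiating again,
$$\nabla^2U_J=(1-\beta_t)\nabla^2U_{J^-}+\beta_t\nabla^2U_{J^+}-\nabla^2[A_r(q_t)]+E_J,$$
where
$$\|E_J\|=O\big((r+1)^3/R_r+\lambda2^r/R_r^2\big)=O\big((r+1)^52^{-r}\big).$$
These bounds are summable in $r$. The terms $\nabla^2[A_r(q_t)]$ from different levels act on different registers, and their weights within a level sum to one. Together they form a block-diagonal matrix of norm $O(1)$. Hence $\|\nabla^2\Psi\|=O(1)$ and $\|\nabla\Psi\|=O(h^3)$.

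Finally, each bracket in (3) has Hessian $O(1)$ and gradient $(\zeta_j,\zeta_j')+O(\lambda)$. The remaining claims follow. ∎

**Lemma 2.** *If $\|\nabla F(x)\|\le\frac15$, then $q_N(x)>0$.*

*Proof.* We walk down the tree from the root. Suppose we are at node $t$ of level $r$, and every ancestor gives weight one to the child containing it. The function $U_J$ depends on $z_r$ only through $q_t$. By Lemma 1 and the monotonicity of $\chi$ and $G$,
$$\nabla_{z_r}F=\frac{z_r}{|z_r|_*}-\mu\nabla q_t\qquad\text{for some }\mu\ge A_r'(q_t)\ge0.\tag{5}$$
Since $\langle\nabla q_t,v_t\rangle\ge\frac12$, we have $\langle\nabla_{z_r}F,v_t\rangle\le1-\mu/2$. The hypothesis forces $\mu<4$, so $q_t\notin[1,R_r]$. Either $q_t<1$ and $\beta_t=0$, in which case we go left, or $q_t>R_r$ and $\beta_t=1$, in which case we go right.

The walk ends at a leaf $t$ of weight one. If $t=N+1$, we went right at node $N$, which proves the lemma. Suppose instead that $t\le N$.

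We claim that every $j$ with $a:=u_{tj}y_j<1$ contributes at least $1/D$ to (4). If $|s_j-\lambda t|\ge2$, then
$$|\bar\partial_{s_j}F|\ge\kappa-2\|\omega'\|_\infty=1 .$$
Otherwise $\omega(s_j/\lambda-t)=1$, because $\lambda\ge8$. Since $G\ge0$ and $\gamma_t$ is nondecreasing in $a$,
$$u_{tj}\,\bar\partial_{y_j}F\le\phi'(a)-\psi'(a/\lambda)\le-1 .$$
For the last step, note that $\phi'(a)\le0$ and $\psi'(a/\lambda)=1$ when $-2\le a<1$, while $\phi'(a)=-1$ and $\psi'\ge0$ when $a<-2$. This proves the claim. There are therefore at most $D/25$ such indices, which gives $\gamma_t=1$.

The walk went left at node $t$, so $q_t<1$. Leaf $t$ has weight one and $\gamma_t=1$, so (5) holds at this node with $\mu\ge G'(q_t)$. As $\mu<4$, we must have $q_t<-2$. This implies $\|z_r\|>1$ and
$$\langle\nabla q_t,z_r\rangle=q_t+\frac1{2|z_r|_*}<0 .$$
Taking the inner product of (5) with $z_r$ gives $\|\nabla_{z_r}F\|\ge\|z_r\|/|z_r|_*>1/\sqrt2$, a contradiction. ∎

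### A.2 Analysis of a single run

Consider a method that always stops within $M$ rounds. A round is one query and involves at most two points. The output counts as the last round. Probabilities include the random keys and passwords.

Say that a point *opens* $t$ if $u_{tj}y_j>0$ for at least $0.9D$ indices $j$. If it does not, then $\gamma_t$ vanishes near that point. Let $\Psi^{(\tau)}$ be obtained from $\Psi$ by replacing $\beta_t$, $A_{r(t)}(q_t)$ and $\gamma_t$ with zero for all $t\ge\tau$. It depends only on $(u_t,v_t)_{t<\tau}$.

The *staged run* maintains a stage $\tau$, initially $1$. In each round, it increments $\tau$ for as long as $\tau\le N$ and a point of that round opens $\tau$. It then answers with $\Psi^{(\tau)}$ in place of $\Psi$. Let $\mathcal E$ be the event that the staged run ends with $\tau=N+1$.

**Lemma 3.** *Outside an event of probability at most $2MNe^{-p/8}$, the true and staged runs coincide, and $\|\nabla F(x_{\rm out})\|\le\frac15$ implies $\mathcal E$. The same holds for methods that query the exact gradient $\nabla F$.*

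*Proof.* Fix $t$ and all randomness except $v_t$. The staged run does not use $v_t$ until the stage exceeds $t$. The points of the rounds that end with $\tau\le t$ thus form a fixed set of size at most $2M$. For each of them, Hoeffding's inequality gives $\mathbb P(q_t\ge0)\le e^{-p/8}$. So, outside an event of the stated probability, every point has $q_t<0$ for all $t\ge\tau$, where $\tau$ is the stage at the end of its round.

Near such a point, $\beta_t$ and $A_{r(t)}(q_t)$ vanish for $t\ge\tau$. If $\tau\le N$, then $\gamma_\tau$ also vanishes nearby, since the point does not open $\tau$. Every leaf $t>\tau$ has weight zero, because its weight contains the factor $\beta_{t-1}$. Hence $\Psi=\Psi^{(\tau)}$ near the point, and the two runs coincide by induction.

If $\|\nabla F(x_{\rm out})\|\le\frac15$, Lemma 2 gives $q_N(x_{\rm out})>0$, so the final stage is $N+1$. ∎

Let $\mathbb P$ be the law of the staged run. Let $\mathbb P_0$ be its law when all signs $\alpha_{tj}$ are unbiased and everything else is unchanged.

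**Lemma 4.** $\mathbb P_0(\mathcal E)\le\big(2Me^{-0.32D}\big)^N$.

*Proof.* There are at most $M^N$ choices for the rounds $i_1\le\dots\le i_N$ in which the stages are passed. Fix one choice, and consider the run that advances its stage on this timetable regardless of what is opened. Under $\mathbb P_0$ the samples are independent of the passwords. The points of round $i_t$ therefore depend on the passwords only through $u_1,\dots,u_{t-1}$. By Hoeffding's inequality, the conditional probability that one of them opens $t$ is at most $2e^{-2(0.4)^2D}$. Multiply over $t$ and sum over timetables. ∎

**Lemma 5.** *Suppose $\kappa\lambda\le\varsigma/2$, and the method never exceeds $Q'$ dense queries or sparse cost $C'$. Then*
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{\kappa^2DQ'}{\varsigma^2}+\frac{100\,dC'}{\lambda^2}.$$

*Proof.* Condition on the keys, the passwords and the method's random seed, which have the same law under both measures. Then every $\Psi^{(\tau)}$ is known. We build a record of observations that determines all answers, and bound its divergence by the chain rule and the inequality $\mathrm{KL}\le\chi^2$.

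*Dense queries.* For each pair $j$, record
$$Y_j=(\zeta_j,\zeta'_j)-\alpha\,a_j .$$
Here $\alpha$ is the active sign, and $a_j\in\mathbb R^2$ is known and satisfies $\|a_j\|_1\le\kappa\lambda$. If no sign is active, then $a_j=0$. Let $u$ be the password bit corresponding to $\alpha$.

Let $\rho_\pm$ be the density of $Y_j$ given $\alpha=\pm1$, and put $\theta=(\rho_+-\rho_-)/(\rho_++\rho_-)$. The Laplace density gives $|\log(\rho_+/\rho_-)|\le2\kappa\lambda/\varsigma$, so
$$|\theta|\le\kappa\lambda/\varsigma\le\tfrac12 .$$
The likelihood ratio of $Y_j$ between $\mathbb P$ and $\mathbb P_0$ is $1+u\theta/\lambda$. Its divergence is therefore at most $\kappa^2/\varsigma^2$. The sample is fresh and the pairs are independent, so the query contributes at most $\kappa^2D/\varsigma^2$.

If the first query to a sample is sparse, we instead record all of that sample's Laplace variables. This contributes nothing to the divergence.

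*Revealing one sign.* We will answer sparse queries by revealing individual signs, each chosen as a function of the record so far. Given the signs, the likelihood of any record is a product of factors that each involve at most one sign. So the unrevealed signs stay conditionally independent under both measures.

Under $\mathbb P_0$, an unrevealed sign $\alpha$ has conditional mean $\theta$, where $\theta=0$ if it was not active in a dense query. Its conditional likelihood ratio is $(1+u\alpha/\lambda)/(1+u\theta/\lambda)$. Revealing it contributes at most
$$\frac{1-\theta^2}{\lambda^2(1+u\theta/\lambda)^2}\le\frac2{\lambda^2}.$$
Under $\mathbb P$, each of its two values has conditional probability at least $\frac14\cdot\frac{7/8}{17/16}>\frac15$.

It remains to show that a sparse query of size $k$ needs at most $50k$ revealed signs in expectation under $\mathbb P$.

*Reads.* An entry in pair $j$ is determined by the record and at most two signs. One is active at the query point. The other was active in the sample's dense query, if there was one, and it recovers $(\zeta_j,\zeta_j')$ from $Y_j$. So $2k$ signs suffice.

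*Moves.* The Laplace variables cancel in a difference, as does the bracket in (3) of every unchanged pair. At most $k$ pairs change, and each involves at most two signs. Again $2k$ signs suffice.

*Top-$k$ queries.* Every entry of the vector is a known function of at most two signs. We evaluate entries lazily, in the spirit of Fagin et al. (2003). Among the entries not yet returned, take the one with the largest magnitude still possible, breaking ties by index. If its signs are all revealed, return it, since no remaining entry can precede it. Otherwise reveal its signs. With conditional probability at least $1/25$, it attains that largest magnitude and is returned next. Only $k$ entries are returned, so in expectation we reveal the signs of at most $25k$ entries, which is at most $50k$ signs.

The sizes of all sparse queries sum to at most $dC'$. Adding the contributions proves the lemma. ∎

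### A.3 Complexity analysis

**Proof of Theorem 1.** It suffices to treat $8\le\lambda\le c_1(\sqrt V\wedge T)$ for a small absolute constant $c_1$. This interval is nonempty by (1), and changing $\lambda$ by a constant factor only affects $c$. We may also assume $Q\le VT$ and $C\le T^2$, since otherwise there is nothing to prove.

Let $\varsigma^2=V/(7500K)$, and let $h$ be the largest integer with $\lambda(2^h-1)\le T/(50K)^2$. For small $c_1$ and large $K_0$,
$$h\ge5,\qquad N=\Theta(T/\lambda),\qquad h^6\le\varsigma^2,\qquad\kappa\lambda\le\varsigma/2 .$$
By Lemma 1, the rescaled instance
$$f(x;\xi)=\frac{(50\epsilon)^2K}{L}\,F\Big(\frac{Lx}{50\epsilon K};\xi\Big)\tag{6}$$
satisfies A1 and A2. Rescaling preserves the type and size of every query. So an $\epsilon$-accurate method gives a method for $F$ with $\mathbb E\|\nabla F(x_{\rm out})\|\le\frac1{50}$.

Stop this method just before it would exceed $Q'=20Q$ dense queries or sparse cost $C'=20C$. By Markov's inequality, the stopped method achieves $\|\nabla F(x_{\rm out})\|\le\frac15$ with probability at least $0.8$. It uses at most $M=Q'+dC'+1$ rounds, and $\log M=O(\log(dTV))$. Since $h=O(\log T)$, condition (1) gives
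$$2MNe^{-p/8}\le0.1,\qquad\log(2M)\le0.1D .$$
Lemma 3 now yields $\mathbb P(\mathcal E)\ge0.7$, and Lemma 4 yields $\mathbb P_0(\mathcal E)\le e^{-0.22ND}$. By data processing,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2\ge\frac{ND}{10}.$$
Comparing with Lemma 5 and using $d\le4D$,
$$\frac{20\kappa^2Q}{\varsigma^2}+\frac{8000\,C}{\lambda^2}\ge\frac N{10}.$$
Multiply by $\lambda$, and recall that $\varsigma^2=\Theta(V)$ and $\lambda N=\Theta(T)$. ∎

**Proof of Theorem 2.** Let $\pi=k/d$ and $e_t=\nu_t-\nabla f(x_t)$. Averaging the smoothness inequality over $S$ gives
$$\begin{aligned}\mathbb E_Sf(x_{t+1})&\le f(x_t)-\eta\pi\langle\nabla f(x_t),\nu_t\rangle+\frac{L\eta^2\pi}2\|\nu_t\|^2\\&=f(x_t)-\frac{\eta\pi}2\Big(\|\nabla f(x_t)\|^2+\frac12\|\nu_t\|^2-\|e_t\|^2\Big).\end{aligned}$$
At the start of an inner loop, $\mathbb E\|e_t\|^2\le\sigma^2/B$. Within the loop, $e_t$ has martingale increments, so A1 gives
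$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2+\frac{L^2}b\,\mathbb E\|x_{t+1}-x_t\|^2=\mathbb E\|e_t\|^2+\frac{\pi}{4b}\,\mathbb E\|\nu_t\|^2 .$$
Since $m\pi\le2b$, it follows that
$$\sum_{t<I}\mathbb E\|e_t\|^2\le\frac{I\sigma^2}B+\frac12\sum_{t<I}\mathbb E\|\nu_t\|^2 .$$
Summing the descent inequality, we obtain
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le\frac{4L\Delta_f}{\pi I}+\frac{\sigma^2}B\le\epsilon^2 .$$
The costs are $Q=B\lceil I/m\rceil=O(V+VT/b)$ and $C\le Ib\pi=O(bT)$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\lambda=\sqrt V\wedge\frac{cVT}{2Q}\ge1$. This gives $C\ge c\lambda T/2$, which is the lower bound.

For $b\le2T$, Algorithm 1 uses at most $K'VT/b$ dense queries, for an absolute constant $K'$. If $Q\ge K'\sqrt V\,T$, take $b=\lceil K'VT/Q\rceil$, which gives $C=O(VT^2/Q)$. Otherwise take $b=\lceil\sqrt V\rceil$ and replace every dense query by a read of size $d$, which gives $C=O(\sqrt V\,T)$. ∎

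**Proof of Theorem 3.** Use the mean of (6), with $\lambda=8$, as a noiseless instance. Then $N=\Theta(T)$. With $M\le e^{\sqrt d}+1$ rounds, condition (1) again gives $2MNe^{-p/8}\le0.1$. By Markov's inequality and Lemma 3, with probability at least $0.8$ the true run, including its output, contains points that open $1,\dots,N$ in this order.

By Hoeffding's inequality, with probability at least $0.9$ there are at least $0.4D(N-1)$ pairs $(t,j)$ with $u_{tj}\ne u_{t+1,j}$. A point that opens $t$ fails to have the sign $u_{tj}$ on at most $0.1D$ indices. So, when both events hold, the coordinates of $y$ change sign at least $0.2D(N-1)$ times in total.

A coordinate with $i$ sign changes makes at least $i-1$ turns. Removing the output point removes at most one turn per coordinate. Hence, with probability at least $0.7$, the query points make at least
$$\big(0.2(N-1)-2\big)D\ge ND/10$$
turns. Averaging over the keys and passwords gives one instance with the claimed expectation. ∎

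**Proof of Corollary 2.** Let $\pi=1\wedge(Hk/d)$. The claimed bound is $\Theta(T\sqrt{V/\pi}+Td/k)$.

For the lower bound, consider an $\epsilon$-accurate $(k,H)$-method with at most $n$ steps. It makes at most $kn$ turns. Either $n>dT$, or $n\le dT\le e^{\sqrt d}$ and Theorem 3 applies. In both cases $n=\Omega(Td/k)$. If $V\pi<1$, this suffices, since then $\sqrt{V/\pi}\le1/\pi\le d/k$.

Suppose $V\pi\ge1$. Simulate the first evaluation of each sample by a dense query. Simulate each later evaluation by a move from the point where that sample was last evaluated. Each parameter change is counted in at most $H$ moves, and each move costs at most one. Thus $Q\le n$ and $C\le\pi n$. Theorem 1 with $\lambda=\sqrt{V\pi}$ gives $n=\Omega(T\sqrt{V/\pi})$.

For the upper bound, run Algorithm 1 with sparsity $k'=\pi d$ and $b=\lceil\sqrt{V\pi}\rceil$. The large batches take $O(V+VT/b)=O(T\sqrt{V/\pi})$ steps. Process each small batch in groups of at most $H$ samples: evaluate the group at $x_{t-1}$, walk to $x_t$, evaluate it again, and walk back if another group remains. A walk takes at most $\lceil k'/k\rceil\le H$ steps, so a small batch takes $O(b+k'/k)$ steps. There are $O(T/\pi)$ iterations, and the total is $O(T\sqrt{V/\pi}+Td/k)$. ∎
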